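\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsthm,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Win}{\mathbf{Success}}
\newcommand{\VSTAT}{\mbox{VSTAT}}
\newcommand{\MSTAT}{\mbox{1-MSTAT}}
\newcommand{\Preal}{\Pr\nolimits_{\mathrm{real}}}
\newcommand{\Pref}{\Pr\nolimits_{\mathrm{ref}}}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\medskip\noindent{\em Proof of #1. }}{\hfill$\Box$\par\medskip}
\newenvironment{reminder}[1]{\medskip\noindent{\bf Reminder of #1. }\em}{\par}

\begin{document}

\title{A Short Proof of the Statistical Lower Bound\\ for Human Computable Passwords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the password schemes of Blocki, Blum, Datta and Vempala, a user memorizes a random mapping $\sigma:[n]\to\Z_d$ and answers each public challenge $C\in[n]^k$ with the digit $f(\sigma(C))$. Their main theorem bounds from below the number of oracle calls that a statistical adversary needs in order to approximate $\sigma$, in terms of the distributional complexity $r$ of $f$. We give a short, self-contained proof of the whole theorem. It uses no statistical dimension, no hypercontractivity theorem and no simulation of one oracle by another. Its only estimate is a moment bound for a single query, obtained by applying Khintchine's inequality $r$ times. The constants are explicit and do not depend on $d$. We also remove a logarithmic loss: an adversary who sees an $L$-valued function of each of $m$ samples needs $mL=\Omega(n^r)$, where the original bound was $\Omega((n/\log n)^r)$.
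\end{abstract}

\section{Introduction}

Someone with many online accounts should expect that some of the passwords will leak. Blocki et al.~\cite{BBDV} proposed schemes meant to survive many such leaks. The user memorizes one random mapping $\sigma$ from $n$ images to digits. A challenge $C$ is a public list of $k$ images, and the user computes the response $f(\sigma(C))$ mentally. One of their candidates is
\[ f(x_0,\ldots,x_{13}) = x_{(x_{10}+x_{11}\bmod 10)}+x_{12}+x_{13} \bmod 10 \ . \]
Each leak hands the adversary some random challenge-response pairs, and the question is how many are needed to learn $\sigma$.

The main theorem of \cite{BBDV} addresses this question for statistical adversaries and for every function $f:\Z_d^k\to\Z_d$. The relevant parameter is the least number $r$ of inputs that together carry information about the output of $f$ (in the example, $r=3$). The original proof has three layers. A Fourier computation over $\Z_d^n$ writes the bias of a query as a sum of polynomials and bounds their norms. The general hypercontractivity theorem then yields a bound on a discrimination norm, and hence on a statistical dimension. Finally, two theorems of Feldman, Perkins and Vempala~\cite{FPV} turn statistical dimension into lower bounds for the oracles $\VSTAT$ and $\MSTAT$.

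\paragraph{Contributions.}
We replace the first two layers by one elementary moment bound (Lemma~\ref{lem:moment}). Split the variables at random into $k$ blocks, one for each position of a challenge. When all blocks but one are fixed, the value of a query is an average of about $n/k$ independent terms, so centering that block gains a factor of order $n^{-1/2}$. The definition of $r$ lets us center $r$ blocks.

We replace the third layer by two direct comparisons with a run of the adversary that does not involve $\sigma$. For $\MSTAT$ this is a variance calculation (Lemma~\ref{lem:mstat}), and for $\VSTAT$ it is Markov's inequality and a union bound (Lemma~\ref{lem:vstat}). Beyond basic facts about expectations and norms, the only result we quote is Hoeffding's bound on a binomial tail.

\section{Definitions}

\subsection{Notation}
Let $n\ge k\ge 1$ and $d\ge 2$. Throughout, the secret mapping $\sigma$ is uniform in $\Z_d^n$. A mapping $\tau$ is {\em $\epsilon$-correlated} with $\sigma$ if the two agree in at least $(1/d+\epsilon)n$ places. The set $X_k$ consists of all clauses $C=(c_1,\ldots,c_k)$ of $k$ distinct elements of $[n]$, and $\sigma(C)=(\sigma(c_1),\ldots,\sigma(c_k))$. We write $\avg$ for the uniform average over a finite index set, and $\|Y\|_p=(\E|Y|^p)^{1/p}$ for a random variable $Y$.

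Fix a non-constant function $f:\Z_d^k\to\Z_d$. Let $Q^f_\sigma$ be the distribution of the pair $(C,f(\sigma(C)))$ for uniform $C\in X_k$. The {\em reference distribution} is the mixture $T=\E_\sigma Q^f_\sigma$. For a query $h:X_k\times\Z_d\to[0,1]$, its means under these two distributions are
\[ \Phi_h(\sigma)=\avg_{C\in X_k} h\big(C,f(\sigma(C))\big) \qquad\mbox{and}\qquad q_h=\E_\sigma \Phi_h(\sigma) \ . \]

\subsection{The Security Parameter $r(f)$}
For $j\in\Z_d$ let $Q^{f,j}(x)$ be $1$ if $f(x)=j$ and $-1$ otherwise. Expand it as $\sum_\alpha \hat Q^{f,j}_\alpha\chi_\alpha$ in the characters $\chi_\alpha(x)=\exp(-2\pi\sqrt{-1}\,(\alpha\cdot x)/d)$ of $\Z_d^k$.

\begin{definition}[\cite{BBDV}]
The distributional complexity $r=r(f)\in[k]$ is the least Hamming weight of a vector $\alpha\neq 0$ such that $\hat Q^{f,j}_\alpha\neq0$ for some $j$.
\end{definition}

We use this definition only through the following consequence.

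\begin{fact}\label{fact:indep}
If $x$ is uniform in $\Z_d^k$ and $S\subseteq[k]$ has $|S|<r$, then $f(x)$ is independent of $x_S=(x_i)_{i\in S}$.
\end{fact}

Indeed, averaging over the coordinates outside $S$ kills every $\chi_\alpha$ with $\alpha$ not supported in $S$. Among the remaining characters only the constant one occurs in $Q^{f,j}$. So $\Pr[f(x)=j\mid x_S]$ is constant.

\section{Statistical Adversaries and Lower Bounds}

\subsection{Statistical Algorithms}
A statistical algorithm has access to $Q^f_\sigma$ only through adaptive calls to one of two oracles.

\begin{definition}[\cite{FGRVX,FPV}]
On a query $h:X_k\times\Z_d\to\{0,\ldots,L-1\}$, the oracle $\MSTAT(L)$ returns the value of $h$ at a fresh sample from $Q^f_\sigma$. On a query $h:X_k\times\Z_d\to[0,1]$, the oracle $\VSTAT(t)$ may return any number within
\[ \max\left\{\frac1t,\sqrt{\frac{\Phi_h(\sigma)(1-\Phi_h(\sigma))}{t}}\right\} \]
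of $\Phi_h(\sigma)$. An algorithm that uses $\VSTAT(t)$ must work for every such choice of answers.
\end{definition}

In \cite{BBDV} the queries to $\VSTAT$ are $\{0,1\}$-valued, which is a special case.

\subsection{Query Lower Bounds}
Let $0<\eta<\Lambda\le1$ and $\epsilon=\sqrt{-2\ln(\eta/2)/n}$. Call a randomized statistical algorithm {\em $(\Lambda,\eta)$-successful} if its output is $\epsilon$-correlated with $\sigma$ with probability at least $\Lambda$, over $\sigma$ and its own coins. Here is the theorem of Blocki et al.

\begin{theorem}[{\cite[Theorem 3]{BBDV}}]\label{thm:main}
There is a constant $c_1>0$, depending only on $k$ and $\Lambda-\eta$, such that the following holds for all $n$ that are large in terms of $k$ and $\Lambda-\eta$. Suppose that a $(\Lambda,\eta)$-successful algorithm makes at most $m$ oracle calls.
\begin{enumerate}
\item[(a)] If the oracle is $\MSTAT(L)$ then $mL\ge c_1(n/\log n)^r$. In particular, $m\ge c_1(n/\log n)^{r/2}$ when $L=(n/\log n)^{r/2}$.
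\item[(b)] If the oracle is $\VSTAT\big(n^r/(2(\log n)^{2r})\big)$ then $m\ge n^{c_1\log n}$.
\end{enumerate}
\end{theorem}

We prove the following explicit form, which holds for all $n\ge k$ and all $d$.

\begin{theorem}\label{thm:explicit}
Suppose that a $(\Lambda,\eta)$-successful algorithm makes at most $m$ oracle calls.
\begin{enumerate}
\item[(a)] If the oracle is $\MSTAT(L)$ then $mL\ge(\Lambda-\eta)^2\big(n/(16k^3)\big)^r$.
\item[(b)] If the oracle is $\VSTAT(t)$ then $m\ge(\Lambda-\eta)\,2^{s-2}$, where $s=n/(288\,k^3\,t^{1/r})$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} follows at once. For (a), use $r\le k$. For (b), every $t\le n^r/(\log n)^{2r}$ gives $s\ge(\log n)^2/(288k^3)$, so $m\ge 2^{s/2}\ge n^{c_1\log n}$ once $n$ is large.

The proof of Theorem~\ref{thm:explicit} rests on one estimate, proved in Appendix~\ref{apdx:moment}. From now on $p\ge2$ is an even integer and
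\[ \theta_p=\left(\frac{8k^3p}{n}\right)^{r} . \]

\newcommand{\lemMoment}{Every query $h:X_k\times\Z_d\to[0,1]$ satisfies
\[ \|\Phi_h-q_h\|_2\le\sqrt{\theta_2\,q_h} \qquad\mbox{and}\qquad \|\Phi_h-q_h\|_p\le\sqrt{\theta_p\,q_h}+\theta_p \ . \]}
\begin{lemma}\label{lem:moment}\lemMoment\end{lemma}

To apply it, view a deterministic algorithm as a decision tree of depth $m$, extended arbitrarily to answer sequences that cannot occur. In the {\em real run} the oracle answers its queries. In the {\em reference run} a $\MSTAT$ query is evaluated at a fresh sample from $T$, and a $\VSTAT$ query $h$ receives the answer $q_h$. The queries, answers and output of the reference run are therefore independent of $\sigma$. Let $\Win$ be any event determined by $\sigma$ and the output. The next two lemmas, proved in Appendix~\ref{apdx:oracles}, compare its probability in the two runs.

\newcommand{\lemMstat}{For a deterministic algorithm making $m$ calls to $\MSTAT(L)$,
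\[ \Preal[\Win]\le\Pref[\Win]+\sqrt{mL\theta_2} \ . \]}
\begin{lemma}\label{lem:mstat}\lemMstat\end{lemma}

\newcommand{\lemVstat}{Consider the $\VSTAT(t)$ oracle that returns $q_h$ whenever this is allowed, and $\Phi_h(\sigma)$ otherwise. If $\theta_p\le 1/(36t)$ then, for a deterministic algorithm making $m$ calls to it,
\[ \Preal[\Win]\le\Pref[\Win]+m\,2^{-p} \ . \]}
\begin{lemma}\label{lem:vstat}\lemVstat\end{lemma}

\begin{proofof}{Theorem \ref{thm:explicit}}
Let $\Win$ be the event that the output is $\epsilon$-correlated with $\sigma$. In case (b) use the oracle of Lemma~\ref{lem:vstat}. By averaging we can fix the algorithm's coins so that $\Preal[\Win]\ge\Lambda$. In the reference run the number of places where the output agrees with $\sigma$ is binomial with parameters $n$ and $1/d$. Hoeffding's inequality~\cite{Hoe} says that it exceeds its mean by $\epsilon n$ or more with probability at most $e^{-2n\epsilon^2}$. Thus
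\[ \Pref[\Win]\le e^{-2n\epsilon^2}=(\eta/2)^4\le\eta \ . \]
Lemma~\ref{lem:mstat} now gives $\Lambda-\eta\le\sqrt{mL\theta_2}$, which is (a).

For (b), note that $m\ge1$ because $\Lambda>\eta$. This settles the case $s<2$. If $s\ge2$, let $p$ be the largest even integer with $p\le s$. Then $\theta_p\le(36\,t^{1/r})^{-r}\le1/(36t)$, and Lemma~\ref{lem:vstat} gives $m\ge(\Lambda-\eta)2^p\ge(\Lambda-\eta)2^{s-2}$.
\end{proofof}

\section{Related Work}

Statistical queries are due to Kearns~\cite{Kea}, and the $\VSTAT$ oracle to Feldman et al.~\cite{FGRVX}. The work closest to this paper, besides \cite{BBDV}, is that of Feldman, Perkins and Vempala~\cite{FPV}. They proved the binary case of Theorem~\ref{thm:main}, including a tradeoff between $m$ and $t$ of the form in Theorem~\ref{thm:explicit}(b). They introduced the discrimination norm because the simpler method of pairwise correlations reaches only $\VSTAT(n^{r/2})$, and they bounded that norm by hypercontractivity. Blocki et al.\ extended their argument to $\Z_d$. The recent lower bounds of Ahmadi et al.~\cite{ABGHO} for $k$-SAT with many planted solutions also go through the discrimination norm and the reductions of \cite{FPV}. We know of no earlier proof of Theorem~\ref{thm:main} outside this framework. Our reference distribution is the one in \cite{BBDV}. Answering with the reference value, as in Lemma~\ref{lem:vstat}, is the standard adversary argument, and a similar comparison of tolerances appears in \cite{FGRVX}.

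The tools behind Lemma~\ref{lem:moment} are classical in the theory of $U$-statistics, of which $\Phi_h$ is a generalized example. Averaging over partitions of the variables goes back at least to Hoeffding~\cite{Hoe}, and our expansion in centering operators is a regrouped Hoeffding decomposition. Symmetrizing and applying a moment inequality one block at a time is the method of de la Pe\~na and Gin\'e~\cite{dlPG} and of Gin\'e, Lata{\l}a and Zinn~\cite{GLZ}, who prove much finer estimates. Our observation is that the crudest form of this method already gives the two terms in the tolerance of $\VSTAT$, over any alphabet.

Lemma~\ref{lem:mstat} bounds the distance between two adaptive experiments by a sum of one-step $\chi^2$-divergences. This idea is familiar from the chi-squared method of Dai, Hoang and Tessaro~\cite{DHT} and from inference under communication constraints. In particular, Acharya et al.~\cite{ACST} derive a bound of this type from an inequality of Jayram~\cite{Jay} for Hellinger distance. We obtain what we need directly, by capping the likelihood ratio at $1$ after each step.

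\section{Discussion}

\paragraph{Dependence on the Alphabet.} The concentration bound used in the original proof \cite[Lemma 1]{BBDV} has a constant that depends on $d$. Symmetrization avoids this, since it moves the randomness to $\pm1$ signs before any moment is estimated. Theorem~\ref{thm:explicit} therefore applies even when $d$ grows with $n$. We have not tried to optimize the dependence on $k$.

\paragraph{Other Adversaries.} Theorem~\ref{thm:main} is unconditional and concerns statistical algorithms. Blocki et al.\ also give a separate, conditional result about forgery by general polynomial time adversaries, which assumes their RP-CSP conjecture. We do not address that conjecture or that reduction.

\appendix

\section{The Moment Bound}\label{apdx:moment}

We first recall symmetrization and Khintchine's inequality, with their usual proofs.

\begin{fact}\label{fact:signs}
Let $Z_1,\ldots,Z_N$ be bounded real random variables, and let $\xi_1,\ldots,\xi_N$ be independent uniform signs that are independent of $(Z_1,\ldots,Z_N)$.
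\begin{enumerate}
\item[(i)] If the $Z_v$ are independent then $\|\avg_v (Z_v-\E Z_v)\|_p\le2\,\|\avg_v\xi_vZ_v\|_p$.
\item[(ii)] In any case, $\|\avg_v\xi_vZ_v\|_p^2\le\frac pN\avg_v\|Z_v\|_p^2$.
\end{enumerate}
\end{fact}

\begin{proof}
(i) Let $(Z'_v)$ be an independent copy of $(Z_v)$. By Jensen's inequality the left side is at most $\|\avg_v(Z_v-Z'_v)\|_p$. By symmetry this equals $\|\avg_v\xi_v(Z_v-Z'_v)\|_p$. Now use the triangle inequality.

(ii) For real numbers $a_v$, expand $\E(\sum_v\xi_va_v)^p$. Only monomials with all exponents even survive, and they can only grow if the signs are replaced by standard Gaussians. Hence $\E(\sum_v\xi_va_v)^p\le(p-1)!!\,(\sum_va_v^2)^{p/2}\le(p\sum_va_v^2)^{p/2}$. Conditioning on the $Z_v$ gives $\|\sum_v\xi_vZ_v\|_p^2\le p\,\|\sum_vZ_v^2\|_{p/2}\le p\sum_v\|Z_v\|_p^2$. Divide by $N^2$.
\end{proof}

\begin{reminder}{Lemma \ref{lem:moment}}\lemMoment\end{reminder}

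\begin{proofof}{Lemma \ref{lem:moment}}
Put $G_C=h(C,f(\sigma(C)))\in[0,1]$ and $N=\lfloor n/k\rfloor\ge n/(2k)$.

\medskip\noindent{\bf Step 1: split into blocks.}
For a sequence $V=(V_1,\ldots,V_k)$ of disjoint $N$-element subsets of $[n]$, let
\[ \Phi_V=\avg_{C\in V_1\times\cdots\times V_k}G_C \qquad\mbox{and}\qquad q_V=\E_\sigma\Phi_V \ . \]
By symmetry every clause lies in equally many of these products, so $\Phi_h=\avg_V\Phi_V$ and $q_h=\avg_Vq_V$. Norms are convex and the square root is concave, so it suffices to prove both bounds for $\Phi_V$ and $q_V$. Fix $V$. From now on $C$ ranges over $V_1\times\cdots\times V_k$.

\medskip\noindent{\bf Step 2: center $r$ blocks.}
Let $E_j$ be the operator that averages over the values of $\sigma$ on $V_j$, and let $D_j=I-E_j$. These operators commute. Write $E_S$ and $D_S$ for their products over $j\in S$. Expand $I=\prod_j(E_j+D_j)$, and group the terms having at least $r$ factors $D_j$ according to the first $r$ such factors. Within each group the later factors sum to the identity, so
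\[ I=\sum_{|S|<r}D_S\,E_{[k]\setminus S}+\sum_{|S|=r}E_{[\max S]\setminus S}\,D_S \ . \]
If $|S|<r$ then $E_{[k]\setminus S}G_C$ is a constant by Fact~\ref{fact:indep}, and each $D_j$ kills constants. The first sum therefore maps $\Phi_V$ to $q_V$. Since the $E_j$ do not increase $p$-norms,
\begin{equation}\label{eq:center}
\|\Phi_V-q_V\|_p\le\sum_{|S|=r}\|D_S\Phi_V\|_p \ .
\end{equation}

\medskip\noindent{\bf Step 3: each centered block gains a factor $2\sqrt{p/N}$.}
Fix $S$ with $|S|=r$. Take independent uniform signs $(\xi_v)_{v\in[n]}$, independent of $\sigma$, and put $\xi_C=\prod_{j\in S}\xi_{c_j}$. We claim that
\begin{equation}\label{eq:gain}
\|D_S\Phi_V\|_p\ \le\ 2^r\,\big\|\avg_C\xi_CG_C\big\|_p\ \le\ \left(\frac{4p}{N}\right)^{r/2}\|\Phi_V\|_{p/2}^{1/2} \ .
\end{equation}

For the first inequality, start from $\avg_CD_SG_C$ and replace the operators $D_j$ by the signs $\xi_{c_j}$, one $j$ at a time. When it is the turn of $j$, condition on $\sigma$ and the signs outside $V_j$. Grouping the clauses by the value $v$ of $c_j$ writes the current expression as $\avg_{v\in V_j}D_jZ_v$, where $Z_v$ is now a function of $\sigma(v)$ alone. So the $Z_v$ are independent and $D_jZ_v=Z_v-\E Z_v$. By Fact~\ref{fact:signs}(i) the replacement costs a factor of at most $2$.

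For the second inequality, fix $\sigma$ and apply Fact~\ref{fact:signs}(ii) to the signs in $V_j$, once for each $j\in S$. This gives
\[ \Big(\E_\xi\big(\avg_C\xi_CG_C\big)^p\Big)^{2/p}\le\left(\frac pN\right)^{r}\avg_{(c_j)_{j\in S}}\Big(\avg_{(c_j)_{j\notin S}}G_C\Big)^2\le\left(\frac pN\right)^{r}\Phi_V(\sigma) \ , \]
because $a^2\le a$ for $a\in[0,1]$. Raising to the power $p/2$ and averaging over $\sigma$ proves \eqref{eq:gain}.

\medskip\noindent{\bf Step 4: conclude.}
Let $u=\|\Phi_V-q_V\|_p$. Since $\binom kr^2(4p/N)^r\le\theta_p$, inequalities \eqref{eq:center} and \eqref{eq:gain} give
\[ u^2\le\theta_p\,\|\Phi_V\|_{p/2} \ . \]
For $p=2$ the right side is $\theta_2q_V$, which is the first bound. In general $\|\Phi_V\|_{p/2}\le\|\Phi_V\|_p\le q_V+u$. So $u^2\le\theta_p(q_V+u)$, which implies $u\le\sqrt{\theta_pq_V}+\theta_p$.
\end{proofof}

\section{Proofs for the Two Oracles}\label{apdx:oracles}

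\begin{reminder}{Lemma \ref{lem:mstat}}\lemMstat\end{reminder}

\begin{proofof}{Lemma \ref{lem:mstat}}
All expectations refer to the reference run. Let $y_1,\ldots,y_m$ be the answers. The earlier answers $y_{<i}$ determine the $i$th query. Let $\Phi_{i,a}(\sigma)$ and $q_{i,a}$ be the probabilities that this query takes the value $a$ under $Q^f_\sigma$ and under $T$. If $q_{i,a}=0$ then $\Phi_{i,a}$ vanishes identically, so such values $a$ occur in neither run and we omit them.

Put $R_i=\Phi_{i,y_i}(\sigma)/q_{i,y_i}$. The real probability of an outcome $(\sigma,y_1,\ldots,y_m)$ is $R_1\cdots R_m$ times its reference probability. We have $\E[R_i\mid\sigma,y_{<i}]=\sum_a\Phi_{i,a}(\sigma)=1$. Since $\sigma$ is independent of $y_{<i}$, Lemma~\ref{lem:moment} applied to the indicator of each value $a$ gives
\[ \E\big[(R_i-1)^2\mid y_{<i}\big]=\sum_a\frac{\|\Phi_{i,a}-q_{i,a}\|_2^2}{q_{i,a}}\le L\theta_2 \ . \]

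Define $W_0=1$ and $W_i=\min\{1,W_{i-1}R_i\}$, so that $0\le W_i\le\min\{1,R_1\cdots R_i\}$. Capping at $1$ can only bring a number closer to $1$. Hence
\[ \E(1-W_i)^2\le\E\big((1-W_{i-1})-W_{i-1}(R_i-1)\big)^2\le\E(1-W_{i-1})^2+L\theta_2 \ , \]
where the cross term vanishes on conditioning on $\sigma$ and $y_{<i}$. Summing over $i$ gives $\E(1-W_m)^2\le mL\theta_2$, and so $\E(1-W_m)\le\sqrt{mL\theta_2}$. If $F$ is the complement of $\Win$, then
\[ \Preal[F]=\E[\mathbf 1_F\,R_1\cdots R_m]\ge\E[\mathbf 1_F\,W_m]\ge\Pref[F]-\sqrt{mL\theta_2} \ . \]
Taking complements finishes the proof.
\end{proofof}

\begin{reminder}{Lemma \ref{lem:vstat}}\lemVstat\end{reminder}

\begin{proofof}{Lemma \ref{lem:vstat}}
Call $\sigma$ {\em bad} for a query $h$ if $q_h$ is not an allowed answer. We show that for each fixed $h$ this has probability at most $2^{-p}$. Write $\Phi=\Phi_h(\sigma)$, $q=q_h$ and $\Delta=|\Phi-q|$. Replacing $h$ by $1-h$ does not change which $\sigma$ are bad, so assume $q\le1/2$.

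If $\sigma$ is bad then $\Delta>1/t$ and $\Phi(1-\Phi)<t\Delta^2$. The function $z(1-z)$ is $1$-Lipschitz on $[0,1]$, so
\[ q\le2q(1-q)\le2\big(\Phi(1-\Phi)+\Delta\big)<4t\Delta^2 \ . \]
With $b=\sqrt{q/t}+1/t$, a bad $\sigma$ therefore has $\Delta>b/3$. On the other hand, Lemma~\ref{lem:moment} and $\theta_p\le1/(36t)$ give $\|\Delta\|_p\le b/6$. Markov's inequality for $\Delta^p$ shows that $\sigma$ is bad with probability at most $2^{-p}$.

The $m$ queries of the reference run do not depend on $\sigma$. So with probability at least $1-m2^{-p}$ the secret is bad for none of them. In that case, by induction on the calls, the real run asks the same queries, receives the same answers and produces the same output.
\end{proofof}

\end{document}
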